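\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{requirement}{Requirement}
\newtheorem{conjecture}{Conjecture}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NS}{\mathbf{NS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reminder}[2]{\medskip\noindent{\bf Reminder of #1.} {\em #2}}

\title{Human Computable Passwords Without a Trusted Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the password schemes of Blocki, Blum, Datta and Vempala, a user memorizes a secret mapping on $N$ images and answers each challenge with a constant number of mental operations. These schemes trust a computer to display honest challenges, and their authors asked whether this trust can be removed. We show that it can, with no loss in the security exponent. Our user recalls $k$ values from a constant-size alphabet, adds them, and either answers or refuses. Assume that sparse LPN with inverse-polynomial noise is hard. Then for every $0<\beta<1$ the scheme is secure for $N^{\beta+(1-\beta)k/2-\epsilon}$ logins against a computer that displays arbitrary challenges, provided that the secret is retired after $o(N^\beta)$ refusals. Both ends of this tradeoff are essentially optimal: every scheme with $k$ recalls is broken by $O(N^{\lceil k/2\rceil})$ observed logins, and also by $\tilde O(N)$ chosen challenges. Our main technical result is a reduction showing that, if noisy $k$-XOR samples are pseudorandom, an efficient adversary cannot predict even one sparse parity \emph{of its own choice}, except for sums of a constant number of samples. We also break the scheme $f_{1,3}$ of Blocki et al.\ with $\tilde O(N^{1.9})$ random challenges, which refutes the conjecture behind their security theorem.
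\end{abstract}

\section{Introduction}

People often log in from machines that they have no reason to trust. A password typed on such a machine is lost at once. A user can protect himself by keeping a secret in his head and revealing only his answers to challenges, but then all of his cryptography must be done by mental arithmetic.

Blocki, Blum, Datta and Vempala \cite{BBDV} proposed schemes in which this arithmetic takes constant time. The user memorizes a random mapping $\sigma$ from $N$ images to digits. A challenge is a short list of images, and the answer is a simple function of their digits. The goal is security for $N^\alpha$ challenges with $\alpha>1$, beyond the point where $\sigma$ is determined information theoretically. Their model has a \emph{semi-trusted} computer, which may leak everything but must display honestly generated challenges. They observed that a dishonest computer might learn $\sigma$ from about $N$ chosen challenges, and their first open question asks whether the semi-trusted computer can be eliminated.

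In this work we eliminate it by making challenges checkable. The simplest of our schemes works as follows. Each image has a secret value modulo $30$. A challenge consists of $k$ images and a number $y$, and the user subtracts the values of the images from $y$. He answers $0$ if the result is in $\{0,\dots,4\}$, answers $1$ if it is in $\{10,\dots,14\}$, and refuses otherwise. For example, $y=26$ and images of values $7,22,15$ give $12$, so the answer is $1$. If the computer replaces the first image by one of value $20$, the result is $29$ and the user refuses. Valid challenges are prepared by a party that knows $\sigma$, either during setup or at the server. After $B$ refusals the user retires his secret.

There are two obstacles to proving such a scheme secure. First, we must show that the adversary cannot manufacture valid challenges. The usual hardness assumptions say that the sum over a \emph{random} list is unpredictable, whereas our adversary picks his list after seeing the data. Second, a check of constant size is passed by luck with constant probability, so some forgeries will succeed.

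\paragraph{Contributions.}
We define security against a malicious computer (Section~\ref{sec:def}) and construct a scheme that achieves it (Section~\ref{sec:scheme}). The user is deterministic and performs $2k+1$ operations per challenge. Under the sparse LPN conjecture, our main theorem (Theorem~\ref{thm:main}) gives any security exponent below $k/2$. For even $k$ no scheme with $k$ recalls does better, even with an honest computer (Theorem~\ref{thm:limits}). With larger $k$, the scheme tolerates $N^{1-\epsilon}$ refusals together with any prescribed polynomial number of logins. Some limit on refusals is unavoidable, and it cannot exceed $\tilde O(N)$.

We overcome the first obstacle with a new reduction (Section~\ref{sec:chosen}). It turns any predictor for a self-chosen sparse sum into a distinguisher, and it loses only a factor $n^{\epsilon}$ in the number of samples. It applies to every finite abelian group and every noise distribution. We overcome the second obstacle by dividing the secret into blocks, of which the user need not be aware, and charging each damaged block to the refusals (Section~\ref{sec:analysis}).

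Finally, we show that a new foundation was needed. The RP-CSP conjecture of \cite{BBDV} fails for $f_{1,3}$, one of the two concrete functions proposed there (Theorem~\ref{thm:attack}).

\section{Definitions}\label{sec:def}

\subsection{Notation}
Let $G$ be a fixed finite abelian group. We identify a list $C$ of images with its vector of multiplicities. For a mapping $\sigma$ from images to $G$ we write $\ip{C}{\sigma}$ for the sum of the values in the list. Let $X_k$ be the set of lists of $k$ distinct elements of $[n]$. Let $\Lambda_k$ be the set of vectors in $\Z_{\ge0}^n$ whose entries sum to at most $k$, so that $|\Lambda_k|\le(n+1)^k$.

For a prime $p$ dividing $|G|$ let $G_p=\{v\in G:pv=0\}$. For $V\subseteq G$ define
\[
\theta(V)=\max_{p}\ \max_{z\in G}\ \frac{|V\cap(z+G_p)|}{|G_p|}\ .
\]
For $G=\Z_2^t$ this is the density of $V$. \emph{Efficient} means probabilistic polynomial time. The list length $k$, the password length $\lambda$ and all exponents are constants.

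\subsection{Requirements for the User}
The secret $\sigma$ is a uniformly random mapping from $N$ images to an alphabet of constant size. A scheme has a randomized \emph{issuer}, which uses $\sigma$ to produce a challenge and its answer. It also has a rule by which the user maps any challenge to an answer or to the refusal symbol $\bot$.

\begin{requirement}\label{req}
A challenge is a list of images of bounded length together with a symbol from a set of constant size. The user's rule is deterministic and independent of $N$. It examines images only through the operation $\mathbf{Recall}(i)=\sigma(i)$, which it applies at most $k$ times, possibly adaptively.
\end{requirement}

The schemes of \cite{BBDV} satisfy this requirement, and so do ours.

\subsection{Password Unforgeability with a Malicious Computer}

\begin{definition}\label{def:game}
The \emph{$(m,B,\lambda)$ forgery game} has three phases.
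\begin{enumerate}
\item The adversary receives $m$ independently issued challenges with their answers.
\item The adversary adaptively shows the user challenges of its choice and sees each outcome. The number of queries is unrestricted, but the phase ends at the $B$th refusal at the latest.
\item The adversary receives $\lambda$ freshly issued challenges, and wins if it answers all of them correctly.
\end{enumerate}
\end{definition}

\paragraph{Discussion.}
With $B=0$ this is the analogue of the UF-RCA game of \cite{BBDV}. The first phase covers honest logins as well as earlier impersonation attempts, since it reveals everything that a server's decisions could reveal. Each login uses $\lambda$ of the $m$ challenges. As usual for identification protocols, the user is absent in the last phase, because no scheme prevents a computer from relaying a live session.

\subsection{Hardness Assumption}
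Let $\chi=\chi_n$ be an efficiently samplable distribution on $G$. A \emph{noisy sum} for $\sigma\in G^n$ is a pair $(C,\ip{C}{\sigma}+e)$ with $C\sim X_k$ and $e\sim\chi$. A \emph{uniform sample} is a uniformly random element of $X_k\times G$.

\begin{definition}
The assumption $\NS(k,a,G,\chi)$ states that every efficient algorithm has advantage $o(1)$ in distinguishing $\lfloor n^a\rfloor$ independent noisy sums, for one uniformly random $\sigma$, from as many independent uniform samples.
\end{definition}

\begin{conjecture}[Sparse LPN]\label{conj}
For all $k\ge3$ and $a<k/2$ there is $\delta>0$ such that $\NS(k,a,\Z_2,\mathrm{Ber}(n^{-\delta}))$ holds.
\end{conjecture}

Assumptions of this form, also called noisy $k$-XOR, are widely used \cite{Ale,ABW,DIJL,RVV}. See \cite{Ban} for the known attacks. Our reductions preserve whichever exponent $a$ is assumed, up to an arbitrarily small loss, so they also apply to weaker versions of the conjecture.

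\section{A Scheme with Checkable Challenges}\label{sec:scheme}

The scheme is specified by a group $G$, a set $E\subseteq G$ of noise values, a distribution $\chi$ on $E$, and a set $R\subseteq G$ of $d\ge2$ answers. Let $E^{(J)}$ be the set of sums of at most $J$ elements of $E$, with repetitions and the empty sum allowed. Let $q$ be the exponent of $G$.

\begin{definition}\label{def:adm}
The design $(G,E,\chi,R)$ is \emph{$J$-admissible}, for an integer $J\ge1$, if
\begin{enumerate}
\item[(i)] the sets $r+E-E^{(J)}$, for $r\in R$, are pairwise disjoint;
\item[(ii)] $\theta:=\theta(R+E)<1$; and
\item[(iii)] either $q=2$, or $J=1$ and $q$ is squarefree.
\end{enumerate}
\end{definition}

\paragraph{Authentication Process.}
The $N=Pn$ images are divided into $P$ public blocks of size $n$. The issuer picks a uniformly random block, a uniformly random list $C$ of $k$ distinct images in that block, $e\sim\chi$, and a uniformly random answer $r\in R$. The challenge is
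\[
(C,\ y=\ip{C}{\sigma}+e+r)\ .
\]
When shown any $y\in G$ and any list $C$ of at most $k$ images, the user computes $z=y-\ip{C}{\sigma}$. He answers $r$ if $z\in r+E$ for some $r\in R$, and refuses otherwise. By (i) the answer is unique, and it is correct on every issued challenge.

Each challenge is used once. The server may hold $\sigma$, or it may hold a supply of solved challenges prepared during setup. The computer on which the user logs in is trusted with nothing.

\subsection{Usability}
The user makes one pass over the list and keeps one running total. If he memorizes $-\sigma$, he performs $k$ recalls, $k$ additions in $G$ and one final test. He generates no randomness, and he does not check that the images are distinct or lie in one block.

We use two designs. The \emph{binary design} has $G=\Z_2^t$ with $t=2(J+1)w+1$, and $R=\{0^t,1^t\}$. Here $E$ is the Hamming ball of radius $w\ge1$, and $\chi$ is $\mathrm{Ber}(n^{-\delta})^t$ conditioned on $E$. The \emph{modular design}, from the introduction, has $G=\Z_{30}$, $R=\{0,10\}$, and $\chi$ uniform on $E=\{0,\dots,4\}$.

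\begin{claim}\label{clm:designs}
The modular design is $1$-admissible with $\theta=2/3$. The binary design is $J$-admissible. If $w\ge a/\delta$, then $\NS(k,a,\Z_2,\mathrm{Ber}(n^{-\delta}))$ implies $\NS(k,a,G,\chi)$ for the binary design.
\end{claim}

The binary design rests on a standard assumption, but the constant $t$ is large. The modular design is much easier to execute, but its assumption is less studied. It is a sparse relative of learning with rounding modulo $6$ \cite{BIPSW}. Its noise takes every value modulo $2$, $3$ and $5$, which blocks the direct use of Arora--Ge linearization \cite{AG}.

\subsection{Security Guarantees}

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Let $k\ge3$, $0<\beta<1$ and $\alpha<\beta+(1-\beta)k/2$. There is a scheme with $k$ recalls, satisfying Requirement~\ref{req}, in which every efficient adversary wins the $(m,B,\lambda)$ forgery game with probability at most $2^{-\lambda}+o(1)$ whenever $m\le N^\alpha$ and $B=o(N^\beta)$.
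\end{theorem}

This follows from Claim~\ref{clm:designs} and the next theorem (see Appendix~\ref{app:designs}).

\begin{theorem}\label{thm:general}
Fix a $J$-admissible design and $s>0$ with $(J+1)(k-2s)>k$. Assume $\NS(k,a,G,\chi)$ for some $a>s$. If $P\le\mathrm{poly}(n)$ and $m\le Pn^s/2$, then every efficient adversary wins the $(m,B,\lambda)$ forgery game with probability at most
\[
d^{-\lambda}+\frac{2kB}{(1-\theta)P}+o(1)\ .
\]
\end{theorem}

For the modular design the condition is $s<k/4$, and the bound is $2^{-\lambda}+6kB/P+o(1)$. Standard learning arguments show that Theorem~\ref{thm:main} is tight as $\beta\to0$ for even $k$, and that its number of refusals is tight as $\beta\to1$.

\begin{theorem}\label{thm:limits}
For every scheme satisfying Requirement~\ref{req}, an efficient adversary wins the forgery game with probability at least $0.99-o(1)$ in each of the following settings: (a) $B=0$ and a suitable $m=O(N^{\lceil k/2\rceil})$; (b) $m=0$ and a suitable $B=\tilde O(N)$.
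\end{theorem}

For comparison, a challenge for the function $f_{k_1,k_2}$ of \cite{BBDV} is a uniformly random list of distinct images. It consists of a table $c_0,\dots,c_9$, a list $A$ of length $k_1$ and a list $S$ of length $k_2$. For $\sigma\in\Z_{10}^N$ the answer is $\sigma(c_j)+\ip{S}{\sigma}$, where $j=\ip{A}{\sigma}$. The RP-CSP conjecture asserts that $N^{\min\{(k_2+1)/2,\,k_1+1-\epsilon\}}$ solved challenges do not suffice to find a mapping correlated with $\sigma$ with non-negligible probability.

\begin{theorem}\label{thm:attack}
Let $1\le k_1\le9$ and $k_2\ge1$. Given $\tilde O(N^{1+0.9k_1})$ random solved challenges for $f_{k_1,k_2}$, an efficient algorithm outputs a list of $O(1)$ mappings that contains $\sigma$ with probability $1-o(1)$.
\end{theorem}

For $f_{1,3}$ this is $\tilde O(N^{1.9})$, below the conjectured $N^{2-\epsilon}$. Theorems~\ref{thm:limits} and~\ref{thm:attack} are proved in Appendix~\ref{app:upper}.

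\section{Chosen Sums Are Unpredictable}\label{sec:chosen}

An adversary can learn about some new sparse sums by adding samples. For instance, for even $k$, well beyond $n^{k/3}$ samples there are triples of lists whose sum modulo $2$ is a new list of length $k$. Our main technical result says that such short combinations are all that he can predict.

\begin{definition}
Given lists $C_1,C_2,\dots$, a vector $c\in\Lambda_k$ is \emph{$L$-remote} if there is a prime $p$ dividing $|G|$ such that $c\bmod p$ is not in the $\F_p$-span of any $L$ or fewer of the lists.
\end{definition}

\begin{theorem}\label{thm:chosen}
Assume $\NS(k,a,G,\chi)$. Let $0<s<a$, let $L$ be an integer with $(L+1)(a-s)>k$, and let $V\subseteq G$. Suppose that an efficient algorithm $\mathcal F$ receives $\lfloor n^s\rfloor$ noisy sums for a uniformly random $\sigma$, and outputs either nothing or a pair $(c,z)\in\Lambda_k\times G$. Then
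\[
\Pr[\,c\text{ is $L$-remote and }z-\ip{c}{\sigma}\in V\,]\ \le\ \theta(V)\cdot\Pr[\,c\text{ is $L$-remote}\,]+o(1)\ .
\]
\end{theorem}

For $G=\Z_2$ and $V=\{0\}$, the theorem says that a guess for a remote parity is no better than a coin toss.

The difficulty is that the reduction cannot check a guess. It does not know $\sigma$, and $c$ is very unlikely to occur among held-out samples. We therefore check $\mathcal F$ against itself. We run it many times on heavily overlapping subsets of one slightly larger pool of samples, shifting the secret by a fresh random mask in each run. There are only polynomially many vectors $c$, so runs will often choose the same one. We measure how well their guesses agree once the masks are removed.

On noisy sums the guesses are correlated with the truth, which forces an agreement of $\Omega(n^{-k})$. On uniform samples two runs could still agree because of the samples they share. However, the mask makes the guess for a remote vector unbiased given any $L$ samples. All of its Fourier weight thus lies above degree $L$, and subsampling damps this weight to $o(n^{-k})$. The proof is in Appendix~\ref{app:chosen}.

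\section{Security Analysis}\label{sec:analysis}

We outline the proof of Theorem~\ref{thm:general}. The details are in Appendix~\ref{app:security}.

Fix a random block $b$. Call a query \emph{old} if its part in block $b$ is a sum of at most $J$ issued lists, and \emph{new} otherwise. By Definition~\ref{def:adm}(i), the issued challenges determine the only answer that the user could give to an old query. So a simulator that does not know the secret in block $b$ can imitate the user until the first \emph{critical} query, meaning one that is new, or that involves block $b$ and is refused.

Refused queries involve at most $kB$ blocks in total, so the first critical query is a refusal with probability at most $kB/P$. By an expansion property of random lists, new queries are remote. Theorem~\ref{thm:chosen} then bounds the probability that the first critical query is accepted by a constant times the probability that it is refused, plus $o(1)$. Hence a random block sees a critical query with probability $O(B/P)+o(1)$. Each final challenge lies in a random block, and if that block has seen no critical query then pseudorandomness hides the answer.

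\section{Related Work}

Hopper and Blum \cite{HB} based human identification on noisy parity. The idea that a user should detect tampered challenges is theirs, and they proposed error-detecting challenges for this purpose. We know of no reduction for that proposal, and it requires the user to generate noise. Later protocols achieve provable active security from LPN \cite{JW,KPCJV}, but the prover is randomized and his work grows with the key. The schemas of Blum and Vempala \cite{BV} need no computer, and their guarantees stop at the information-theoretic limit. Rosenfeld et al.\ \cite{RVB} study obstacles to passing that limit.

Our challenges are ciphertexts of the usual symmetric LPN encryption scheme \cite{GRS}, with sparse rows. Their security against a passive observer is routine. Local generators with structured seeds give another route from sparse LPN to constant-time passive security \cite{RVV,ABCM}. Applebaum and Raykov \cite{AR} obtain fast functions that resist chosen inputs by assuming hardness on every sufficiently good expander. The analogous assumption for noisy XOR is false at polylogarithmic arity \cite{BLRS}. We assume hardness only for random lists.

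Search-to-decision reductions for sparse LPN \cite{BSV,BRT} start from a distinguisher and recover the secret. Theorem~\ref{thm:chosen} starts from a predictor that selects its own target. Its conclusion resembles the linear-only property of Bitansky et al.\ \cite{BCIOP}, which is normally a knowledge assumption. Here a weak form of it, for sparse outputs, follows from pseudorandomness. Masking the secret is the standard self-reduction for LPN, and the Fourier tools are standard \cite{OD}.

The attack of Theorem~\ref{thm:attack} is a linearization attack in the tradition of \cite{AG,AL}. Couteau et al.\ \cite{CDMRR} earlier combined equations that share variables in order to attack Goldreich's generator. We multiply ten equations at a time and prove that the products have enough rank.

\section{Discussion}

\subsection{Limitations}
Our guarantees are asymptotic, and we claim no concrete security for a secret of $100$ images. The error term is $o(1)$ and not negligible, as in the assumption itself. We also assume that the user computes correctly. Arithmetic slips would use up refusals and might leak information.

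\subsection{Open Questions}
\paragraph{The Full Tradeoff.} Is the exponent $\beta+(1-\beta)k/2$ optimal for intermediate values of $\beta$?

\paragraph{Smaller Alphabets.} Can exponents close to $k/2$ be obtained from a standard assumption with a single decimal digit per image?

\appendix

\section{Unpredictability of Chosen Sums}\label{app:chosen}

We use the Efron--Stein decomposition \cite[Section 8.3]{OD}. A complex function $g$ of independent variables $x_1,\dots,x_M$ is a sum of pairwise orthogonal functions $g^I$, for $I\subseteq[M]$, such that $\E[g\mid x_T]=\sum_{I\subseteq T}g^I$ for every $T\subseteq[M]$.

\reminder{Theorem~\ref{thm:chosen}}{Assume $\NS(k,a,G,\chi)$, and let $0<s<a$ and $(L+1)(a-s)>k$. If an efficient $\mathcal F$ receives $\lfloor n^s\rfloor$ noisy sums, then its output satisfies $\Pr[c\text{ is $L$-remote and }z-\ip{c}{\sigma}\in V]\le\theta(V)\Pr[c\text{ is $L$-remote}]+o(1)$.}

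\begin{proof}
Let $M=\lfloor n^s\rfloor$, $K=\lfloor n^{a-s}\rfloor$ and $D=(n+1)^k$. For a remote $c$, let $p(c)$ be the least prime that witnesses remoteness, and put $p(c)=0$ otherwise. This value depends only on $c$ and the lists. It can be computed in polynomial time because $L$ is constant.

\emph{Reduction to one character.} Expand $\one_V$ in the characters of $G$. Each coefficient has absolute value at most $1$. For any $p$, the terms whose characters are trivial on $G_p$ add up to the average of $\one_V$ over a coset of $G_p$, which is at most $\theta(V)$. So it suffices to prove that
\[
\mu_n=\E\big[\one\{p(c)=p\}\cdot\psi(z-\ip{c}{\sigma})\big]\longrightarrow0
\]
for each prime $p$ dividing $|G|$ and each character $\psi$ that is nontrivial on $G_p$. Suppose instead that $|\mu_n|\ge\gamma>0$ for infinitely many $n$. We build a distinguisher for these $n$.

\emph{The statistic.} A \emph{masked run} on samples $x=((C_i,y_i))_{i\le M}$ picks $\rho\in G^n$ uniformly and runs $\mathcal F$ on $((C_i,y_i+\ip{C_i}{\rho}))_{i\le M}$. If $\mathcal F$ outputs $(c,z)$ with $p(c)=p$, the run \emph{reports} $c$ with \emph{value} $\psi(z-\ip{c}{\rho})$. Otherwise it reports nothing. Define
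\[
g_c(x)=\E\big[\one\{\text{the run reports }c\}\cdot\text{value}\big]\ ,
\]
where the expectation is over $\rho$ and the coins of $\mathcal F$. Then $\sum_c|g_c(x)|\le1$ for every $x$.

The distinguisher arranges $MK\le n^a$ of its samples in an $M\times K$ array $X$. A selection $\tau\in[K]^M$ picks one sample from each row, giving a sequence $X_\tau$. Define
\[
h_c(X)=\E_{\tau}\,g_c(X_\tau)\ ,\qquad Q(X)=\sum_{c\in\Lambda_k}|h_c(X)|^2\ .
\]

\emph{Noisy sums.} Suppose that $X$ consists of noisy sums for $\sigma$, and let $Y=\sum_ch_c(X)\,\psi(-\ip{c}{\sigma})$. In a masked run, $\mathcal F$ sees independent noisy sums for the uniformly random secret $\sigma+\rho$. Hence $\E Y=\mu_n$. Since $|Y|\le1$, we have $|Y|\ge\gamma/2$ with probability at least $\gamma/2$. By Cauchy--Schwarz $|Y|^2\le DQ$, so
\begin{equation}\label{eq:planted}
\Pr\big[Q\ge\gamma^2/(4D)\big]\ge\gamma/2\ .
\end{equation}

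\emph{Uniform samples.} We first show that, for uniform samples,
\begin{equation}\label{eq:vanish}
\E[g_c(x)\mid x_I]=0\qquad\text{whenever }|I|\le L\ .
\end{equation}
Fix $x_I$ and all the lists. If $p(c)\ne p$ then $c$ is never reported. Otherwise $c$ is outside the $\F_p$-span of $\{C_i:i\in I\}$. So there is $u\in\F_p^n$ with $u\cdot C_i=0$ for $i\in I$ and $u\cdot c=1$. Choose $v\in G_p$ with $\psi(v)\ne1$. The vector $uv\in G^n$ is well defined because $pv=0$.

For $i\notin I$, the masked labels $y_i+\ip{C_i}{\rho}$ are uniform and independent of $\rho$. We fix them and the coins of $\mathcal F$, and $\rho$ remains uniform. Now the substitution $\rho\mapsto\rho+uv$ leaves the input of $\mathcal F$ unchanged. If $c$ is reported, it multiplies the value by $\psi(-v)\ne1$. The mean is therefore zero, which proves \eqref{eq:vanish}.

By induction on $|I|$, \eqref{eq:vanish} gives $g_c^I=0$ for all $|I|\le L$. Two independent selections $\tau,\tau'$ agree on a set $T$ that contains each row independently with probability $1/K$. Given $\tau$ and $\tau'$, the sequences $X_\tau$ and $X_{\tau'}$ coincide on $T$ and are independent elsewhere. Thus
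\[
\E|h_c|^2=\E_T\big\|\E[g_c\mid x_T]\big\|_2^2=\sum_IK^{-|I|}\|g_c^I\|_2^2\le K^{-(L+1)}\|g_c\|_2^2\ .
\]
Since $\sum_c|g_c(x)|^2\le1$ and $(L+1)(a-s)>k$, summing over $c$ gives
\begin{equation}\label{eq:null}
\E Q\le K^{-(L+1)}=o(1/D)\ .
\end{equation}

\emph{The test.} Make two independent masked runs on independent selections from $X$. If they report the same vector, with values $\omega$ and $\omega'$, record the real part of $\omega\overline{\omega'}$. Otherwise record $0$. Given $X$, the record lies in $[-1,1]$ and has mean $Q(X)$. By Chebyshev's inequality, the average of $nD^2$ independent records is within $\gamma^2/(16D)$ of $Q(X)$ with probability $1-o(1)$.

Accept if this average is at least $\gamma^2/(8D)$. By \eqref{eq:planted}, noisy sums are accepted with probability at least $\gamma/2-o(1)$. By \eqref{eq:null} and Markov's inequality, uniform samples are accepted with probability $o(1)$. The test runs in polynomial time, which contradicts $\NS(k,a,G,\chi)$.
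\end{proof}

\section{Security Proofs}\label{app:security}

Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:general}. Let $M=\lfloor n^s\rfloor$, and fix $L$ with $(L+1)(a-s)>k$. Given lists $C_1,\dots,C_M$, call $c\in\Lambda_k$ \emph{old} if $c\equiv\sum_{i\in I}C_i\pmod q$ for some set $I$ with $0\le|I|\le J$. Otherwise call it \emph{new}.

\begin{lemma}\label{lem:remote}
With probability $1-o(1)$ over $C_1,\dots,C_M\sim X_k$, every new vector is $L$-remote.
\end{lemma}

\begin{proof}
Fix $j$ of the lists, where $J<j\le L$. Suppose that at most $k$ images occur exactly once among them. Then they contain at most $k+(jk-k)/2$ distinct images, so at least $(j-1)k/2$ of their $jk$ entries repeat an earlier entry. Given the earlier entries, each entry is a repeat with probability $O(1/n)$. So this event has probability $O(n^{-(j-1)k/2})$. There are at most $n^{sj}$ choices of lists, and $sj<(j-1)k/2$ because $j(k-2s)>k$. Hence with probability $1-o(1)$ the event occurs for no choice. In that case, modulo any prime, a combination of $j$ lists with nonzero coefficients has more than $k$ nonzero entries. It is therefore not congruent to any $c\in\Lambda_k$.

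Let $q=2$. A vector that is not remote is a sum modulo $2$ of at most $L$ lists. By the above it is a sum of at most $J$ lists, so it is old.

Now let $J=1$ with $q$ squarefree, and let $c$ be new. Then $c\not\equiv0\pmod q$, so $c\not\equiv0\pmod p$ for some prime $p\mid q$. If $c\bmod p$ were in the span of at most $L$ lists, it would be a nonzero multiple of a single $C_i$. Then $c$ would be positive on all $k$ images of $C_i$, which forces $c=C_i$. This is impossible because $c$ is new.
\end{proof}

We strengthen the adversary by giving it exactly $M$ solved challenges from each block. By Chernoff and union bounds, the original game issues at most $M$ in every block with probability $1-o(1)$. So the stronger adversary can simulate the original game up to error $o(1)$.

Fix a block $b$, with secret $\sigma_b\in G^n$. Its solved challenges $(C_i,y_i,r_i)$ give noisy sums $(C_i,y_i-r_i)$ with noise $e_i\in E$. For a query $(C,y)$, let $c\in\Lambda_k$ be the part of $C$ in block $b$, and let $y'$ be $y$ minus the values of the other images of $C$. The user computes $z=y'-\ip{c}{\sigma_b}$. The query is \emph{critical} if $c$ is new, or if $c\ne0$ and the user refuses.

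\paragraph{The simulator.}
The simulator receives $M$ noisy sums for $\sigma_b$. It chooses the answers $r_i$ and adds them to the labels, and it generates all other blocks itself. It handles a query as follows.
\begin{itemize}
\item If $c=0$, it knows $z$ and responds as the user would.
\item If $c\ne0$ is old, it finds a witnessing set $I$ by exhaustive search and computes
\[
z'=y'-\sum_{i\in I}(y_i-r_i)=z-\sum_{i\in I}e_i\ .
\]
It returns the $r\in R$ with $z'\in r+E-E^{(J)}$, or $\bot$ if there is none.
\item If $c$ is new, it halts.
\end{itemize}
If the user answers $r$ to an old query, then $z\in r+E$ and so $z'\in r+E-E^{(J)}$. By Definition~\ref{def:adm}(i) the simulator also answers $r$. Thus, with the same samples and coins, the game and the simulation are identical until the first critical query is asked.

\begin{lemma}\label{lem:critical}
Let $b$ be uniform and independent of the first two phases. The probability $\Delta$ that the game contains a critical query is at most $kB/((1-\theta)P)+o(1)$.
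\end{lemma}

\begin{proof}
Write $\Delta=\pi_1+\pi_2$, according to whether the first critical query is refused or accepted. A critical query contains an image of block $b$. The refused queries contain at most $kB$ images in total, and they are independent of $b$. So $\pi_1\le kB/P$.

Let $\mathcal F$ choose $b$, run the adversary against the simulator, and output $(c,y')$ if the simulator halts. If the game has no critical query then $\mathcal F$ outputs nothing. So it produces an output with probability at most $\Delta$. If the first critical query is accepted, then that query is new, $\mathcal F$ outputs it, and $y'-\ip{c}{\sigma_b}\in R+E$. Lemma~\ref{lem:remote} and Theorem~\ref{thm:chosen}, with $V=R+E$, give $\pi_2\le\theta\Delta+o(1)$. Therefore $(1-\theta)\Delta\le\pi_1+o(1)$.
\end{proof}

\reminder{Theorem~\ref{thm:general}}{Under the hypotheses above, every efficient adversary wins with probability at most $d^{-\lambda}+2kB/((1-\theta)P)+o(1)$.}

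\begin{proof}
Let $W_\ell$ be the event that the first $\ell$ final challenges are answered correctly. Fix $1\le\ell\le\lambda$ and define
\[
\Phi=\one\{W_\ell\}-\tfrac1d\one\{W_{\ell-1}\}\ .
\]
The values of $\Phi$ lie in an interval of length $1$. Let $b$ be the block of the $\ell$th final challenge. It is uniform and independent of the first two phases, so it can be drawn in advance.

Extend the simulator for $b$ to the third phase. It chooses the final answers itself, and it builds each final challenge in block $b$ from one further sample. It can then compute $\Phi$, and we set $\Phi=0$ if it halts. The simulation agrees with the game unless there is a critical query, so $\E_{\rm game}\Phi\le\E_{\rm sim}\Phi+\Delta$.

Suppose that the simulator is given uniform samples instead. The $\ell$th final answer is then masked by a uniform label that is used nowhere else. It is independent of the adversary's view and of the other answers, so $\E\Phi=0$. The simulator is efficient and uses at most $M+\lambda\le n^a$ samples. The assumption therefore gives $\E_{\rm sim}\Phi=o(1)$, and so
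\[
\Pr[W_\ell]\le\tfrac1d\Pr[W_{\ell-1}]+\Delta+o(1)\ .
\]
Since $d\ge2$, induction gives $\Pr[W_\lambda]\le d^{-\lambda}+2\Delta+o(1)$. Lemma~\ref{lem:critical} completes the proof.
\end{proof}

\section{Parameters of the Two Designs}\label{app:designs}

\begin{proof}[Proof of Claim~\ref{clm:designs}]
In the modular design, the sets in (i) are $\{-4,\dots,4\}$ and $\{6,\dots,14\}$, which are disjoint modulo $30$. The set $R+E$ contains at most one point of each coset of $G_2=\{0,15\}$. Each of its two intervals meets a coset of $G_3$ or $G_5$ at most once, and both meet $G_3$. So $\theta=2/3$. Condition (iii) holds since $30$ is squarefree.

In the binary design $q=2$. The sets in (i) are Hamming balls of radius $(J+1)w<t/2$ around $0^t$ and $1^t$, so they are disjoint. The set $R+E$ has no vector of weight $w+1$, so $\theta<1$.

For the last statement, first consider unconditioned noise $\mathrm{Ber}(n^{-\delta})^t$. Replace the $t$ coordinates of the labels by uniform bits, one coordinate at a time. Consecutive hybrids are indistinguishable under $\NS(k,a,\Z_2,\mathrm{Ber}(n^{-\delta}))$, because a reduction can generate the other coordinates on the same lists. Unconditioned noise falls outside $E$ with probability $O(n^{-\delta(w+1)})=o(n^{-a})$. So conditioning changes the distribution of $\lfloor n^a\rfloor$ samples by $o(1)$ in statistical distance.
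\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $0<s<a<k/2$ with $\beta+(1-\beta)s>\alpha$, and take $\delta$ from Conjecture~\ref{conj}. Use the binary design with $w=\lceil a/\delta\rceil$ and $J=\lfloor k/(k-2s)\rfloor$. Let $P=\lceil n^{\beta/(1-\beta)}\rceil$ and $N=Pn$. Then $P=\Theta(N^\beta)$, and $N^\alpha\le Pn^s/2$ for large $n$. Apply Claim~\ref{clm:designs} and Theorem~\ref{thm:general} with $B/P=o(1)$.
\end{proof}

\section{Security Upper Bounds}\label{app:upper}

\subsection{Attacks on Every Scheme}

The max-norm of a matrix is the minimum, over factorizations $UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. Its unit ball is described by a semidefinite program. Srebro and Shraibman \cite{SS} show that, for $n_1\times n_2$ matrices, this ball has Rademacher complexity $O(\sqrt{(n_1+n_2)/m})$ on any $m$ entries.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
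(a) The user's rule is a decision tree of constant size. A leaf specifies the public symbol, the length of the list, and the values at no more than $k$ positions. Split these positions into two halves. The condition on the values is then an entry of a rank-one $0/1$ matrix, indexed by the images in the two halves. This matrix has max-norm at most $1$ and at most $N^{\lceil k/2\rceil}$ rows and columns. The indicator of an answer $r$ is a sum of such terms over leaves.

Let $\mathcal H$ be the class obtained by allowing an arbitrary matrix of max-norm at most $1$ in each term. It is uniformly bounded and has Rademacher complexity $O(\sqrt{N^{\lceil k/2\rceil}/m})$. Semidefinite programming finds a member of $\mathcal H$ that fits the solved challenges to any desired accuracy. Take $m$ to be a large constant times $N^{\lceil k/2\rceil}$. By the Rademacher generalization bound, the expected absolute error on a fresh challenge is then an arbitrarily small constant. Do this for each $r$ and round.

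(b) Let $T$ be the first $\lceil\log N\rceil$ images. With probability $1-o(1)$, every alphabet symbol is the value of an image in $T$. Query all $\tilde O(N)$ challenges that have at most one entry outside $T$. For each $i\notin T$, find $i'\in T$ such that replacing $i$ by $i'$ changes none of these outcomes. Any $i'$ with $\sigma(i')=\sigma(i)$ qualifies. Outcomes depend only on values, and $T$ realizes every value. So replacing one occurrence of $i$ by $i'$ preserves the outcome of every challenge. Replacing entries one at a time turns any challenge into one that has been queried.
\end{proof}

\subsection{An Attack on $f_{k_1,k_2}$}

\reminder{Theorem~\ref{thm:attack}}{For $1\le k_1\le9$, $\tilde O(N^{1+0.9k_1})$ random solved challenges suffice to find, efficiently and with probability $1-o(1)$, a list of $O(1)$ mappings that contains $\sigma$.}

\begin{proof}
Let $\kappa=10+k_1+k_2$. Split the images into $\kappa$ nearly equal parts, one for each position of a challenge. Keep the challenges in which every entry lies in its own part. They form a constant fraction, and their entries are independent and uniform in their parts.

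Fix $p\in\{2,5\}$ and let $x=\sigma\bmod p$. A challenge with answer $y$ defines ten affine forms over $\F_p$,
\[
\ell_j(X)=X_{c_j}+\sum_{i\in S}X_i-y\qquad(0\le j\le9)\ ,
\]
and $\ell_j(x)=0$ for $j=\ip{A}{\sigma}$. Take any ten kept challenges with the same list $A$. Multiply $\ell_0$ of the first, $\ell_1$ of the second, and so on. The product vanishes at $x$. The algorithm computes the linear span $Z$ of all such products, which takes polynomial time.

We will show that, with probability $1-o(1)$, $Z$ contains $X_i-X_{i'}-(x_i-x_{i'})$ for all $i,i'$ in the part of $c_0$. No other constant term can occur, since $Z$ vanishes at $x$. So membership tests determine $x$ on this part up to an additive constant. Repeating this for both primes, with each part in the role of $c_0$, leaves $10^\kappa$ candidates for $\sigma$.

\emph{The target space.} With probability $1-o(1)$, $x$ is not constant on the part of $c_0$, and $\Omega(N^{k_1})$ of the possible lists $A$ have $\ip{A}{\sigma}=0$. Fix such a $\sigma$ and consider only these lists. For them $y=x_{c_0}+\sum_{i\in S}x_i$, so the distribution of $\ell_j$ does not depend on $A$. Let $U_j$ be the span of its support. Let $U$ be the span of all products $u_0\cdots u_9$ with $u_j\in U_j$.

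Subtracting forms whose challenges differ only in $c_0$ shows that $U_0$ contains the required polynomials, and that $1\in U_j$ for $j\ge1$. So it suffices to prove $U\subseteq Z$. Note that $\dim U\le(N+1)^{10}$.

\emph{Spanning one factor.} We claim that a suitable number $T=\Theta(N\log N)$ of independent copies of $\ell_j$ span $U_j$ with probability at least $0.99$. Let $\phi$ be a linear functional that is nonzero on $U_j$. Then $\phi(\ell_j)$ is a nonzero function of the challenge, and it is a sum of at most $\kappa$ functions of single entries. Let $h$ be the largest number of points at which one of these summands differs from its most frequent value.

If $h=0$, the function never vanishes. Otherwise, conditioning on the other entries shows that it is nonzero with probability at least $h/N$. At most $p(pN)^{\kappa h}$ functions have a given value of $h$. So the probability that some $\phi$ vanishes on all $T$ copies is at most
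\[
\sum_{h\ge1}p(pN)^{\kappa h}e^{-hT/N}\le0.01\ .
\]

\emph{Spanning the products.} Let $\nu=\lfloor(N^{k_1}/\log^2N)^{1/10}\rfloor$ and $g=\lceil T/\nu\rceil$. A \emph{box} is obtained by drawing, independently for each $j$, a batch of $g$ copies of $\ell_j$, and taking the span of the $g^{10}$ products.

Let $U'\subseteq U$ be a subspace of codimension $D$. Draw $\nu$ batches for each $j$. With probability at least $0.9$ they span every $U_j$, and then the $\nu^{10}$ boxes formed from them span $U$. These boxes are identically distributed, and dimension in $U/U'$ is subadditive. Hence adding one random box to $U'$ lowers the codimension by at least $0.9D/\nu^{10}$ in expectation. After $\Omega(N^{k_1})$ independent boxes, the expected codimension is at most
\[
(N+1)^{10}\,e^{-\Omega(\log^2N)}=o(1)\ .
\]

Finally, take a large constant times $gN^{k_1}=\tilde O(N^{1+0.9k_1})$ challenges. Since $g\ge N^{0.1}$, Chernoff and union bounds show that every possible $A$ occurs in at least $10g$ kept challenges, with probability $1-o(1)$. Given the lists $A$, the other entries are still independent and uniform. So each $A$ with $\ip{A}{\sigma}=0$ contributes an independent box to $Z$, and $U\subseteq Z$ with probability $1-o(1)$.
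\end{proof}

\end{document}
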